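# SIGN BY SIGN: AN ELEMENTARY PROOF OF SHARPNESS AND DUALITY FOR DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main identification theorem for DRIFT states that calibrated inverse-selection weights give an interval that is valid for latent causal effects, sharp for the marginal weight model, and equal to the best interval obtainable from finite-dimensional dual certificates. Its original proof combines conditional projection, weak-⋆ compactness, and a subgradient of a perturbed optimization problem. We prove the whole theorem from one identity: the attainable arm means form the intersection of all certificate intervals. The identity follows from a short induction on dimension, which fixes a weight off a hyperplane and continues inside that hyperplane. The proof needs only the extreme and intermediate value theorems and dominated convergence. It also shows that the two duality formulas hold without strict feasibility, nondegenerate moments, or bounded outcomes.

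## 1 INTRODUCTION

If no dual certificate excludes a proposed causal mean, must some admissible weight produce it? Consider a system that displayed one of two generated answers using selection probabilities that have since been lost. Replay of the current system, together with a bound on drift, confines each historical inverse probability to a known interval. The weights must also reproduce finitely many context moments. Anonymous (2026) calls the resulting method DRIFT. That paper's main identification result, Theorem 4.1, establishes outer validity, marginal sharpness, attainment, and weak and strong duality.

The difficult step is existence. Checking that an admissible weight respects every certificate takes one inequality. The converse requires finding a function in an infinite-dimensional box that satisfies several equations exactly. The original proof finds extremal weights through the Banach–Alaoglu theorem. A separate argument, under strict feasibility, then finds multipliers that match them.

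We construct the weight directly. After centering the box, the certificates say that $v^\top\xi\le\mathbb E|v^\top X|$ for every $v$, where $X$ is a random vector and $\xi$ encodes the proposed mean and moments. We scale $\xi$ until one inequality is tight, say at $v=e$. The sign of $e^\top X$ then determines the weight off the hyperplane $e^\perp$. What remains is the same problem inside $e^\perp$. This gives three results.

1. **One identity for the whole theorem.** The attainable arm means are exactly the numbers accepted by every certificate (Proposition 4.1). Validity, sharpness, attainment, and both duality formulas follow (Theorem 4.2).
2. **An elementary existence proof.** The weight is built in at most $K+1$ steps, where $K$ is the number of balance constraints (Lemma 3.1). No weak topology, separation theorem, or Lagrange multiplier theorem is used.
3. **Duality under fewer assumptions.** The duality formulas need only integrable outcomes, bounded envelopes and basis, and one feasible weight. They hold even when no optimal multiplier exists (Proposition 5.2).

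Section 2 discusses earlier work. Sections 3 to 5 state the results, and Section 6 compares the proofs. Appendix A contains the complete proof of the theorem. Appendix B proves the supplementary statements.

## 2 Related Work

**Sensitivity analysis and calibration.** The model, the scores, and the theorem reproved here are those of Anonymous (2026), who builds on the generated-treatment design of Athey et al. (2026) and the odds restrictions of Tan (2006). Dorn & Guo (2023) and Dorn et al. (2025) obtain explicit threshold solutions under full conditional balance, where the problem separates into one constraint per context. A general finite basis does not separate in this way. Ishikawa & He (2023) study finitely many moment constraints through convex duality. Our weak-duality inequality and our coercivity argument for dual attainment are the standard ones, also used by Anonymous (2026).

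**Bounded functions with prescribed moments.** The optimization problem is a generalized Neyman–Pearson problem (Dantzig & Wald, 1951; Chernoff & Scheffé, 1952). Its textbook treatment combines weak compactness with a supporting hyperplane (Lehmann & Romano, 2005, Section 3.6). The statement of Lemma 3.1 is also classical. It is the solvability criterion for Krein's $L$-problem of moments (Krein & Nudel'man, 1977), usually derived from the Hahn–Banach theorem and $(L^1)^*=L^\infty$. Equivalently, it describes a zonoid by its support function (Bolker, 1969). Econometric work obtains such descriptions from the theory of Aumann expectations (Beresteanu et al., 2011; Feng et al., 2026).

**Descent through hyperplanes.** The closest precedents for our induction are Dantzig and Wald's treatment of boundary moments, the lexicographic method of Olech (1967), and the fact that proper faces of zonoids are translates of lower-dimensional zonoids (Bolker, 1969). Dimension reduction also appears in proofs of Lyapunov's convexity theorem, such as Artstein (1990). The limit in our induction step is the directional derivative of the $L^1$ norm, familiar from approximation theory (Kripke & Rivlin, 1965). We claim none of these ideas as new. Our contribution is a short proof of the DRIFT theorem in which the descent operates on the certificate inequalities themselves, so that closedness of the attainable set never has to be proved separately.

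## 3 Calibrated Weights and Sign Representations

This section fixes the model and states the one existence result that we need (Lemma 3.1). Inequalities between random variables hold almost surely.

Let $P$ be the law of an eligible trace $(Y,D,Z)$, consisting of a real outcome, a binary display, and a context. Fix a measurable replay probability $q(Z)\in(0,1)$ and a measurable radius $\Gamma(Z)\in[0,\infty)$. Put

$$
p_{L/U}=\operatorname{expit}(\operatorname{logit}q\mp\Gamma),\qquad
(\ell_1,u_1)=\Big(\frac1{p_U},\frac1{p_L}\Big),\qquad
(\ell_0,u_0)=\Big(\frac1{1-p_L},\frac1{1-p_U}\Big).
$$

Throughout, $\phi=\phi(Z)\in\mathbb R^K$ is a bounded measurable basis, $m=\mathbb E\phi$, and $I_a=\mathbf 1(D=a)$. For integrable $Y$, the feasible weights and attainable means of arm $a$ are

$$
\begin{aligned}
\mathcal W_a&=\{w(Y,Z)\in L^\infty(P):\ \ell_a\le w\le u_a,\ \ \mathbb E(I_aw\phi)=m\},\\
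\mathcal M_a&=\{\mathbb E(I_awY):w\in\mathcal W_a\}.
\end{aligned}\tag{1}
$$

The marginal model lets the two weights vary independently, so its set of effects is $\mathcal M_1-\mathcal M_0$. With $\underline\mu_a=\inf\mathcal M_a$ and $\overline\mu_a=\sup\mathcal M_a$, the DRIFT interval is

$$
\mathcal I=[\underline\mu_1-\overline\mu_0,\ \overline\mu_1-\underline\mu_0].
$$

For $\lambda\in\mathbb R^K$, write $r=Y-\lambda^\top\phi$, $r_+=\max(r,0)$, and $r_-=\min(r,0)$. The dual scores are

$$
g^-_{a,\lambda}=\lambda^\top\phi+I_a(\ell_ar_++u_ar_-),\qquad
g^+_{a,\lambda}=\lambda^\top\phi+I_a(u_ar_++\ell_ar_-).\tag{2}
$$

A *compatible latent law* is a law of $(Z,U,Y(0),Y(1),D)$ under which $Y=Y(D)$, the trace has law $P$, and for some $\eta>0$,

$$
\mathbb P\{D=1\mid Z,U,Y(0),Y(1)\}=p(Z,U)\in[\eta,1-\eta],\qquad
|\operatorname{logit}p-\operatorname{logit}q|\le\Gamma.\tag{3}
$$

Every weight in the box equals the midpoint plus the half-width times a function with values in $[-1,1]$. The next lemma produces such a function with prescribed moments.

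**Lemma 3.1 (Sign representation).** *Let $V$ be a finite-dimensional Euclidean space, let $X$ be an integrable random vector in $V$, and let $\xi\in V$ satisfy*

$$
v^\top\xi\le\mathbb E|v^\top X|\qquad\text{for every }v\in V.
$$

*Then $\xi=\mathbb E\{s(X)X\}$ for some Borel function $s:V\to[-1,1]$.*

The law of $X$ may have atoms or lie in a proper subspace. The proof in Appendix A.1 needs no separate argument for either case.

## 4 Sharp Bounds from Certificate Intervals

Applying Lemma 3.1 to the outcome and the basis together identifies the attainable means (Proposition 4.1). The DRIFT theorem follows (Theorem 4.2).

**Proposition 4.1 (Certificate identity).** *Suppose $\mathbb E|Y|<\infty$. Let $\ell_a\le u_a$ be any essentially bounded measurable functions of $Z$, and use them in (1) and (2). Then*

$$
\mathcal M_a=\bigcap_{\lambda\in\mathbb R^K}\big[\mathbb Eg^-_{a,\lambda},\ \mathbb Eg^+_{a,\lambda}\big].\tag{4}
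$$

A nonempty intersection of compact intervals is a compact interval, with endpoints given by a supremum and an infimum. Thus (4) gives sharpness, attainment, and duality at once.

**Theorem 4.2 (Validity, sharpness, and duality).** *Suppose $\mathbb E|Y|<\infty$.*

*(i) For every compatible latent law with integrable potential outcomes, $\mathbb EY(a)\in\mathcal M_a$ for both arms. Hence $\mathbb E\{Y(1)-Y(0)\}\in\mathcal I$.*

*For the remaining parts, suppose that the envelopes are essentially bounded and both classes $\mathcal W_a$ are nonempty.*

*(ii) For both arms, $\mathcal M_a=[\underline\mu_a,\overline\mu_a]$ is a compact interval. Hence all four extrema are attained, and $\mathcal M_1-\mathcal M_0=\mathcal I$.*

*(iii) For both arms,*

$$
\underline\mu_a=\sup_{\lambda\in\mathbb R^K}\mathbb Eg^-_{a,\lambda},\qquad
\overline\mu_a=\inf_{\lambda\in\mathbb R^K}\mathbb Eg^+_{a,\lambda}.\tag{5}
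$$

*In particular, $\mathbb Eg^-_{a,\lambda}\le\underline\mu_a\le\overline\mu_a\le\mathbb Eg^+_{a,\lambda}$ for every $\lambda$.*

*(iv) If some $w^\circ\in\mathcal W_a$ satisfies $\ell_a+\delta\le w^\circ\le u_a-\delta$ for a constant $\delta>0$, and $\mathbb E(I_a\phi\phi^\top)$ is positive definite, then both extrema in (5) are attained.*

Parts (i)–(iii) contain every assertion of Theorem 4.1 of Anonymous (2026). That theorem assumes bounded outcomes for (ii) and (iii), and it also assumes the two conditions in (iv) for (5). Part (iv) recovers the additional dual-attainment claim of that paper's Theorem C.7.

## 5 Consequences at the Feasibility Boundary

The certificate identity does not assume feasibility, so it also yields a test for it (Corollary 5.1). It covers boundary cases in which multipliers are unavailable (Proposition 5.2).

**Corollary 5.1 (Feasibility and finitely many levels).** *Under the conditions of Proposition 4.1, $\mathcal W_a$ is nonempty if and only if $\sup_\lambda\mathbb Eg^-_{a,\lambda}\le\inf_\lambda\mathbb Eg^+_{a,\lambda}$. Every point of $\mathcal M_a$ is attained by a weight $\ell_a+(u_a-\ell_a)t$, where $t(Y,Z)\in[0,1]$ takes at most $2K+3$ values.*

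An infeasible model therefore always has a finite witness, namely a lower certificate that exceeds an upper certificate.

**Proposition 5.2 (Duality without a multiplier).** *There is a compatible latent law with binary outcomes, constant envelopes, and $K=2$ for which (5) holds but $\inf_\lambda\mathbb Eg^+_{1,\lambda}$ is not attained.*

Hence part (ii) of the theorem cannot be proved in general by choosing an optimal multiplier and thresholding its residual.

## 6 Discussion and Conclusion

The table lists what each conclusion requires in the two proofs.

| Conclusion | Anonymous (2026), Appendices H.1 and H.4 | This paper |
|---|---|---|
| Attainment and sharpness | Banach–Alaoglu; weak-⋆ closedness of the box, the moment constraints, and the measurability constraint | Read from (4) |
| Strong duality | The same compactness; a Gram-matrix perturbation; convexity of a value function; existence of a subgradient; pointwise minimization; sign reversal | Read from (4) |
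| Outer validity | Inverse weighting and conditional projection onto the trace | Inverse weighting and (4) |
| Dual attainment | The subgradient | Coercivity |

A reader who takes the Hahn–Banach theorem and the representation of $(L^1)^*$ as given can obtain Lemma 3.1 in two lines. The same is true of weak-⋆ compactness with separation. In both cases the cited theorems supply the weight, which is the difficulty at issue. Appendix A.1 replaces them with three elementary steps, and Appendix A invokes no result from the references.

Our subject is the identification theorem. We do not revisit the source's nonidentification, sampling, or audit results, nor its auxiliary statement that $\mathcal W_a$ is weak-⋆ compact. The induction needs finite $K$, so it does not address the limit of infinitely many balance constraints.

## A PROOFS OF THE MAIN RESULTS

### A.1 The induction

*Proof of Lemma 3.1.* We induct on $\dim V$. If $\xi=0$, take $s=0$; this covers dimension zero. Assume $\xi\ne0$.

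**Scale until an inequality is tight.** Define

$$
F(k)=\min_{v\in V,\ \|v\|=1}\big\{\mathbb E|v^\top X|-k\,v^\top\xi\big\}.
$$

The minimum exists because the expression in braces is continuous in $v$. The function $F$ is $\|\xi\|$-Lipschitz, and $F(1)\ge0$. Taking $v=\xi/\|\xi\|$ shows that $F(k)\to-\infty$ as $k\to\infty$. Hence $F(k)=0$ for some $k\ge1$. If $e$ is a minimizing unit vector, then

$$
k\,v^\top\xi\le\mathbb E|v^\top X|\quad\text{for all }v\in V,
\qquad k\,e^\top\xi=\mathbb E|e^\top X|.\tag{6}
$$

**Subtract the tight direction.** Apply the inequality in (6) to $v+ne$ and subtract $n$ times the equality:

$$
k\,v^\top\xi\le\mathbb E\big\{|v^\top X+n\,e^\top X|-n|e^\top X|\big\},\qquad n=1,2,\ldots
$$

Put $\sigma=\operatorname{sgn}(e^\top X)$, with $\operatorname{sgn}0=0$, and $X'=X\mathbf 1(e^\top X=0)$. The integrand is bounded in absolute value by $|v^\top X|$ and converges to $\sigma v^\top X+|v^\top X'|$. By dominated convergence, the vector $\xi'=k\xi-\mathbb E(\sigma X)$ satisfies

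$$
v^\top\xi'\le\mathbb E|v^\top X'|\qquad\text{for all }v\in V.
$$

**Continue in the hyperplane.** The vector $X'$ lies in $e^\perp$ by definition, and $\xi'$ lies in $e^\perp$ by the equality in (6). The induction hypothesis gives a Borel $s':e^\perp\to[-1,1]$ with $\mathbb E\{s'(X')X'\}=\xi'$. Set

$$
s(x)=\begin{cases}\operatorname{sgn}(e^\top x)/k,&x\notin e^\perp,\\ s'(x)/k,&x\in e^\perp.\end{cases}\tag{7}
$$

Then $s$ is Borel, $|s|\le1$, and $k\,\mathbb E\{s(X)X\}=\mathbb E(\sigma X)+\xi'=k\xi$. □

### A.2 The certificate identity

*Proof of Proposition 4.1.* Drop the arm index, and put $c=(u+\ell)/2$ and $b=(u-\ell)/2$. The scores (2) become

$$
g^\pm_\lambda=\lambda^\top\phi+Icr\pm Ib|r|.\tag{8}
$$

Let $\omega$ be any random variable with $\ell\le\omega\le u$ and $\mathbb E(I\omega\phi)=m$. It may depend on variables outside the trace. Since $\mathbb E(I\omega Y)=\lambda^\top m+\mathbb E(I\omega r)$, for both signs we have

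$$
\pm\big\{\mathbb Eg^\pm_\lambda-\mathbb E(I\omega Y)\big\}
=\mathbb E\big[I\{b|r|\pm(c-\omega)r\}\big]
\ge\mathbb E\big[I(b-|\omega-c|)\,|r|\big]\ge0.\tag{9}
$$

This proves the inclusion $\subseteq$ in (4).

Conversely, let $\theta$ belong to every interval on the right of (4). In $\mathbb R^{K+1}$, define

$$
T=(Y,\phi),\qquad X=IbT,\qquad \xi=(\theta,m)-\mathbb E(IcT).
$$

The vector $X$ is integrable. For $v=(1,-\lambda)$ we have $v^\top X=Ibr$ and $v^\top\xi=\theta-\lambda^\top m-\mathbb E(Icr)$. By (8), the assumption on $\theta$ therefore says that

$$
|v^\top\xi|\le\mathbb E|v^\top X|
$$

whenever the first coordinate of $v$ is one. The inequality extends by homogeneity to every $v$ with nonzero first coordinate, and then by continuity to all $v$.

Take $s$ from Lemma 3.1 and set $w=c+b\,s(bT)$. This is a measurable function of $(Y,Z)$ with $\ell\le w\le u$. Checking $I=0$ and $I=1$ gives $IwT=IcT+s(X)X$. Hence $\mathbb E(IwT)=(\theta,m)$, which means that $w\in\mathcal W$ and $\mathbb E(IwY)=\theta$. □

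### A.3 Validity, sharpness, and duality

*Proof of Theorem 4.2.* (i) Put $\omega_1=1/p$ and $\omega_0=1/(1-p)$. By (3), $\mathbb E\{I_a\omega_a\mid Z,U,Y(0),Y(1)\}=1$. Since $I_aY=I_aY(a)$, it follows that

$$
\mathbb E(I_a\omega_a\phi)=m,\qquad \mathbb E(I_a\omega_aY)=\mathbb EY(a).
$$

Also by (3), $\omega_a$ lies in the essentially bounded box $[\ell_a,\min(u_a,1/\eta)]$. Applied to this box, (9) places $\mathbb EY(a)$ in every certificate interval, so (4) gives a feasible trace weight with that mean. This weight also lies in the original box. Therefore $\mathbb EY(a)\in\mathcal M_a$, and the difference of the two means lies in $\mathcal I$.

(ii) and (iii). By (4), the nonempty set $\mathcal M_a$ is the compact interval

$$
\Big[\sup_\lambda\mathbb Eg^-_{a,\lambda},\ \inf_\lambda\mathbb Eg^+_{a,\lambda}\Big].
$$

Its endpoints are $\underline\mu_a$ and $\overline\mu_a$ by definition. The difference of the two arm intervals is $\mathcal I$.

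(iv) Positive definiteness gives $\gamma:=\min_{\|v\|=1}\mathbb E(I_a|v^\top\phi|)>0$. Use (9) with $\omega=w^\circ$, for which $b-|w^\circ-c|\ge\delta$:

$$
\pm\big\{\mathbb Eg^\pm_{a,\lambda}-\mathbb E(I_aw^\circ Y)\big\}
\ge\delta\,\mathbb E(I_a|r|)\ge\delta\big(\gamma\|\lambda\|-\mathbb E|Y|\big).
$$

The continuous functions $\mathbb Eg^+_{a,\lambda}$ and $-\mathbb Eg^-_{a,\lambda}$ thus tend to $+\infty$ as $\|\lambda\|\to\infty$, so each attains its minimum. □

## B PROOFS OF THE SUPPORTING RESULTS

*Proof of Corollary 5.1.* The stated inequality is exactly the condition for the intersection in (4) to be nonempty. For the second claim, the induction begins with $s=0$, and each use of (7) adds at most two values. In dimension $K+1$, the function $s$ therefore takes at most $2K+3$ values. Take $t=\{1+s(bT)\}/2$ in the construction of Appendix A.2. □

*Proof of Proposition 5.2.* Let $Z$ be uniform on $[-1,1]$, and take $\phi=(1,Z)$, $q=1/2$, and $\Gamma=\log3$. Both boxes are $[4/3,4]$, so $c=8/3$ and $b=4/3$. Set $Y(0)=0$ and $Y(1)=\mathbf 1(Z<0)$. Let $U$ be constant, with $p=1/4$ for $Z\ge0$ and $p=3/4$ for $Z<0$. This law is compatible, so both classes are nonempty and (5) holds.

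The treated weight $w^*=1/p$ is feasible and equals $c+b\operatorname{sgn}Z$ almost surely. Every feasible $w$ satisfies $\mathbb E\{I_1(w^*-w)Z\}=0$, and the integrand is nonnegative. Thus $w=w^*$ almost surely on $\{D=1\}$, and $\mathcal M_1=\{1/2\}$.

The equality in (9) now gives

$$
\mathbb Eg^+_{1,\lambda}-\tfrac12=b\,\mathbb E\{I_1(|r|-r\operatorname{sgn}Z)\}.
$$

For this to vanish, we would need $-\lambda_1-\lambda_2z\ge0$ for almost every $z\in(0,1)$ and $1-\lambda_1-\lambda_2z\le0$ for almost every $z\in(-1,0)$. Letting $z\to0$ from each side gives $\lambda_1\le0$ and $\lambda_1\ge1$, a contradiction. The infimum equals $1/2$ and is not attained. □
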